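# SIZE-INDEPENDENT ACCURACY OF THE LOAD COUPLED MODEL IN INTERFERENCE NETWORKS WITH POISSON TRAFFIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The load coupled model replaces the random on-off interference of a cellular downlink by its mean. We prove that it bounds the load of the underlying queueing network from both sides. We assume independent Poisson arrivals with general packet sizes, fixed powers and user assignments, and base stations that use all resource blocks whenever they have data. Let $\kappa$ be the largest factor by which one interferer reduces the interference-free rate of a user. With first-in first-out (FIFO) service, the true load of every base station lies between its model loads, truncated at one, for the demands divided by $O(\kappa)$ and multiplied by $4+4\sqrt{\kappa-1}$. These factors do not depend on the size or topology of the network, both orders in $\kappa$ are optimal, and the same factors bound the stability region. For arbitrary work-conserving schedulers, they grow by a polylogarithm of the number of users per cell. As a consequence, minimizing the peak model load stabilizes a fraction $\Omega(1/\kappa)$ of any demand that an admissible power allocation with parameter $\kappa$ stabilizes under FIFO.

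***Index Terms*—** Load coupling, coupled queues, stability region, power control

## 1. INTRODUCTION

A base station causes interference only while it has data to send, and interference prolongs the transmissions of its neighbors. The queues of a cellular network are therefore coupled, and their analysis is a long-standing problem [5–7]. The load coupled model [2, 3] avoids this problem by letting each base station interfere permanently, with its power scaled by its load. The loads then solve a concave fixed point equation, which supports efficient algorithms for tasks such as energy minimization [4].

In particular, Cavalcante and Stańczak [1] compute the power allocation that minimizes the peak load in this model, and they show that it equalizes all loads. One of their motives is to leave room for fluctuations of the traffic. However, the model contains no fluctuations, and ignoring them causes errors of both signs. Neighbors tend to be active together, which makes the model optimistic. Users are served quickly in quiet periods, which makes it pessimistic. Since each load enters the equations of the other cells, these errors could compound as the network grows.

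We show that, for Poisson traffic, their total effect is at most a rescaling of the demands. Under FIFO the factor depends only on the slowdown $\kappa$ that a single interferer can cause, and we determine its order in each direction. If users are served by their strongest base station, then $\kappa$ is at most logarithmic in the signal-to-noise ratio (SNR), however many interferers there are. For all other work-conserving schedulers, including processor sharing, we lose an extra polylogarithm of the number of users per cell. These bounds give the algorithm in [1] an approximation guarantee in the queueing network. The constants in our upper bounds are small, but the one in our lower bounds is about $10^8$, so the latter should be read as scaling laws.

The closest earlier work is that of Bonald et al. [5], who study the queueing network with processor sharing. Their bounds start from neighbors that are always silent or always active. The demands admitted by these two extremes can differ by a factor proportional to the number of cells, even for bounded $\kappa$. Two coupled queues can be solved exactly [8]. For exponential sizes and one class per queue, Borst et al. [9] characterize the stability region up to its boundary, but in terms of stationary distributions of subnetworks that are themselves unknown. Explicit results exist for related models in many-user limits [10] and under translation invariance [11], and the mean interference approximation has been assessed numerically [12]. We know of no earlier two-sided guarantee that is uniform over networks. From earlier work we borrow the saturation of queues [13, 14] and the backward construction of Loynes [15]. Our recursion over saturated sets resembles the self-avoiding recursion of Weitz [16].

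## 2. SYSTEM MODEL

Inequalities and minima between vectors act on each coordinate. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm, and $x^+:=\max\{x,0\}$.

Base station $i\in\mathcal M=\{1,\dots,M\}$ serves a nonempty set $\mathcal N_i$ of at most $n$ users. It has $K$ resource blocks of bandwidth $B$ and uses the power $p_i>0$ on each. The gains are $g_{k,j}\ge0$, with $g_{i,j}>0$ for $j\in\mathcal N_i$, and the noise power is $\sigma^2>0$. User $j$ requests the rate $d_j>0$. For $j\in\mathcal N_i$, let $a_{j,i}:=0$ and $a_{j,k}:=p_kg_{k,j}$ for $k\ne i$, and define

$$I_j(\boldsymbol x):=\sum_k a_{j,k}x_k,\qquad \phi_j(y):=\frac1{KB\log_2\!\big(1+\frac{p_ig_{i,j}}{y+\sigma^2}\big)}.$$

Then $\tau_j(\boldsymbol x):=\phi_j(I_j(\boldsymbol x))$ is the time needed per bit. The load coupled model is the system

$$\rho_i=f_i(\boldsymbol\rho):=\sum_{j\in\mathcal N_i}d_j\tau_j(\boldsymbol\rho),\qquad i\in\mathcal M.\tag{1}$$

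Each $\phi_j$ is positive, increasing, and concave [3]. For $\alpha>0$, let $\boldsymbol\rho(\alpha)$ be the unique [17] solution of

$$\boldsymbol\rho=\min\{\mathbf 1,\alpha\boldsymbol f(\boldsymbol\rho)\}.$$

This is the model load for the demands $\alpha\boldsymbol d$, truncated at one.

With $a_j^*:=\max_k a_{j,k}$, the *single-interferer slowdown* is

$$\kappa:=\max_j\ \phi_j(a_j^*)/\phi_j(0).$$

Suppose that no interferer is received more than $\beta$ times as strongly as the serving base station. Then $1/\ln(1+v)\le 1/v+1/2$ gives $\kappa\le1+(\beta+\frac12)\ln(1+\mathrm{SNR}_{\max})$. For example, $\kappa<12$ if $\beta=1$ and the SNR is at most 30 dB.

Concavity gives $\phi_j(\gamma y)\le\gamma\phi_j(y)$ for $\gamma\ge1$, and $\phi_j(y+a_j^*)-\phi_j(y)\le(\kappa-1)\phi_j(0)$. Hence, for integers $m\ge0$,

$$\phi_j(\gamma y+ma_j^*)\le\big(\gamma+m(\kappa-1)\big)\phi_j(y).\tag{2}$$

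We now describe the queueing network. A packet of *type* $\theta=(j,b)$ carries $b>0$ bits for user $j$. Packets arrive according to a Poisson process with intensity $dt\,\Lambda(d\theta)$, where $\Lambda$ is finite and $\int b\,\Lambda(\{j\}\times db)=d_j$. We set $X_i(t)=1$ if base station $i$ holds an unfinished packet, and $X_i(t)=0$ otherwise.

A *scheduler* is any causal rule that divides all resource blocks of each active base station among its unfinished packets. A packet of user $j$ that receives a fraction $x$ of the blocks is served at rate $x/\tau_j(\boldsymbol X(t))$. FIFO gives all blocks to the oldest packet. The network starts empty at time zero, and it is *stable* if its backlog, in packets and in bits, is tight over $t\ge0$. A *true load vector* $\boldsymbol u$ is any limit point of $\mathbb E\boldsymbol X(t)$ as $t\to\infty$.

We use the following known results.

**Fact 1.** [1] Let all gains be positive, and suppose that (1) has a solution for some power vector. Then the problem of minimizing $\|\boldsymbol\rho\|_\infty$ subject to (1) and $\|\boldsymbol p\|_\infty\le p_{\max}$ has a unique solution $(\boldsymbol\rho^\star,\boldsymbol p^\star)$, and $\boldsymbol\rho^\star=c^\star\mathbf 1$ for some $c^\star>0$.

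**Fact 2.**

(i) (Mecke formula [18]) If $\Pi$ is a Poisson process with intensity $\chi$ and $F\ge0$, then $\mathbb E\sum_{x\in\Pi}F(x,\Pi)=\int\mathbb EF(x,\Pi+\delta_x)\,\chi(dx)$.

(ii) (M/G/1 queue [19]) Let work arrive as a compound Poisson process with mean rate $F$, and let $v>0$. The probability that the work arriving in $[-t,0]$ exceeds $vt$ for some $t\ge0$ is $\min\{1,F/v\}$.

(iii) (Dominated ergodic theorem [20]) If $V(t)\ge0$ is stationary and $q\ge2$, then $\big\|\sup_{t>0}t^{-1}\int_{-t}^0V\big\|_q\le2\|V(0)\|_q$.

(iv) (Chernoff bound) If $R$ is Poisson, or a sum of independent $[0,1]$-valued variables, then $\mathbb P(R<\mathbb ER/2)\le e^{-\mathbb ER/8}$.

## 3. THE PROPOSED BOUNDS

Our objective is to prove the following result.

**Theorem 1.** *There is an absolute constant $C$ such that every network of Section 2 satisfies the following.*

*(i) Under FIFO, the true load vector is unique, and*

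$$\boldsymbol\rho\Big(\frac1{C\kappa}\Big)\le\boldsymbol u\le\boldsymbol\rho\big(4+4\sqrt{\kappa-1}\big).$$

*(ii) Let $q:=\max\{2,\lceil\log_2n\rceil\}$. Under any scheduler, every true load vector satisfies*

$$\boldsymbol\rho\Big(\frac1{C\kappa q^3}\Big)\le\boldsymbol u\le\boldsymbol\rho(40\kappa q).$$

*In both cases, the network is stable if all coordinates of the upper bound are below one, and it is unstable if some coordinate of the lower bound equals one.*

The proof uses two auxiliary networks fed by the same packets. In the *fast* network, every unfinished packet of user $j$ is served at the full rate $1/\tau_j(\boldsymbol X(t))$.

The *slow* network depends on a reference vector $\boldsymbol\rho$. We call $b\tau_j(\boldsymbol\rho)$ the *work* of a packet of type $(j,b)$, so work reaches base station $i$ at mean rate $f_i(\boldsymbol\rho)$. In the slow network, an active base station removes work at speed $1/V_i(\boldsymbol X(t))$, where

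$$V_i(\boldsymbol x):=\max_{j\in\mathcal N_i}\tau_j(\boldsymbol x)/\tau_j(\boldsymbol\rho).$$

In any network we may *force* a set $A$ of base stations to be always active. The resulting activity process $\boldsymbol X^A$ does not depend on the arrivals at $A$. Finally, a base station is *driven* by a process $\boldsymbol Y$ if its rates are computed from $\boldsymbol Y(t)$.

**Proposition 1.** *For systems that start empty at the same time, none of the following changes decreases any activity indicator at any time:*

*(i) adding packets or forcing more base stations in a FIFO, fast, or slow network;*

*(ii) passing from the fast network to any scheduler, or from any scheduler to the slow network;*

*(iii) increasing the process that drives a FIFO base station. This change does not decrease the backlog either.*

*Proof.* We use induction over the arrival and departure times of the two systems, which we call lower and upper. Suppose that the residual size of every packet is ordered at such a time, where absent packets have size zero. Then the activity vectors, and hence the values of $\tau_j$, are ordered until the next such time.

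A packet served in the upper system either has residual size zero in the lower one or is served there at least as fast. Under FIFO this holds because all older packets have residual size zero in both systems. The order is therefore preserved. For comparisons with the slow network, apply the same argument to the total work at each base station, noting that every scheduler removes work at speed at least $1/V_i$. □

By Proposition 1(i), the activity of a FIFO, fast, or slow network started at time $-T$ increases with $T$. We call the limit $\bar{\boldsymbol X}$ the *stationary version*. It is stationary and ergodic, it is nondecreasing in the set of packets, and $\bar{\boldsymbol X}(t)$ depends only on arrivals up to time $t$. Moreover, $\boldsymbol X(t)\le\bar{\boldsymbol X}(t)$ and $\mathbb P(\boldsymbol X(t)\ne\bar{\boldsymbol X}(t))\to0$. In particular, $\boldsymbol u$ is unique under FIFO.

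Two observations connect load and stability.

- **(S1)** If the activity of base station $i$ is dominated by a stationary version with $\mathbb E\bar X_i(0)<1$, then its backlog is tight. Indeed, by ergodicity $\bar X_i$ vanishes at some time before $t$, and only later arrivals can be present at time $t$. This bounds the backlog by a finite random variable whose law does not depend on $t$.
- **(S2)** A stable network has $\limsup_t\mathbb EX_i(t)<1$ for all $i$. Indeed, the rates are bounded below, so a bounded backlog is cleared in a long enough interval without arrivals.

The next result bounds the load of a FIFO base station in terms of the arithmetic and harmonic means of $\tau_j$. It holds for any time scale of the interference.

**Proposition 2.** *Let a FIFO base station $i$ be driven by an activity process $\boldsymbol Y$ that is independent of its arrivals and converges in distribution to $\boldsymbol Y_\infty$. Let $v:=\limsup_T T^{-1}\int_0^T\mathbb P(i\text{ is active at }t)\,dt$. Then:*

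*(i) $v\le4\,\mathbb Ef_i(\boldsymbol Y_\infty)$;*

*(ii) if the backlog is tight, $v\ge\frac14\sum_{j\in\mathcal N_i}d_j\big/\mathbb E[1/\tau_j(\boldsymbol Y_\infty)]$.*

*Proof.* Restrict $\Lambda$ to the types of base station $i$, and let $\lambda$ be its total mass. Condition on $\boldsymbol Y$, and put $r_j(t):=1/\tau_j(\boldsymbol Y(t))$. Let $\pi(t)$ be the conditional probability of being active, and let $U:=\int_0^T\pi$. Let $\nu$ be the conditional mean measure of the times at which packets enter service. Define

$$\psi_\theta(t):=\nu\Big(\Big\{\xi\le t:\int_\xi^tr_j<b\Big\}\Big).$$

Under FIFO, the type of a packet is independent of the time at which it enters service. Hence $\lambda\pi(t)=\int\psi_\theta(t)\Lambda(d\theta)$.

Write $\psi_\theta(t)^2$ as an integral over pairs of times. A pair $\xi\le\xi'$ contributes only if $\int_\xi^{\xi'}r_j<b$, and the integral of $r_j$ over the times $t$ to which it contributes is at most $b$. Therefore

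$$\int_0^T\psi_\theta^2r_j\,dt\le2b\int_{[0,T]}\psi_\theta\,d\nu.$$

Next, $\int_{[0,T]}\pi\,d\nu\le2\lambda U$. To see this, note that packets entering service on arrival contribute at most $\lambda\int_0^T\pi$. Every other packet finds the base station active and contributes at most one. By Fact 2(i), $\lambda U$ such packets arrive in $[0,T]$ on average. Combining these relations gives

$$\int\frac1b\int_0^T\psi_\theta^2r_j\,dt\,\Lambda(d\theta)\le4\lambda^2U.\tag{3}$$

(i) By the Cauchy–Schwarz inequality and (3),

$$(\lambda U)^2=\Big(\int\!\!\int_0^T\psi_\theta\,dt\,d\Lambda\Big)^2\le4\lambda^2U\int_0^Tf_i(\boldsymbol Y(t))\,dt.$$

Divide by $\lambda^2UT$, take expectations, and let $T\to\infty$.

(ii) We have $\int_0^T\psi_\theta r_j\,dt\ge b\,\nu([0,T-b\tau_j(\mathbf 1)])$. By tightness and uniform integrability of the arrival count divided by $T$, the expected backlog in packets is $o(T)$. So the right side has mean $(1-o(1))b\lambda T$. By the Cauchy–Schwarz inequality,

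$$\liminf_T\frac1T\,\mathbb E\int_0^T\psi_\theta^2r_j\,dt\ge\frac{b^2\lambda^2}{\mathbb E[1/\tau_j(\boldsymbol Y_\infty)]}.$$

Take expectations in (3) and apply Fatou's lemma. □

To use Proposition 2, we make the interference independent of a base station by forcing that base station. Repeating this step forces more and more of them, and (2) shows that the cost grows only linearly.

*Proof of the upper bound in Theorem 1(i).* Let $\eta:=\sqrt{\kappa-1}$, $G:=4(1+\eta)$, and $\boldsymbol\rho:=\boldsymbol\rho(G)$. Let $\boldsymbol u^A$ be the true load vector of the FIFO network with $A$ forced. We prove by downward induction on $m=|A|$ that

$$u_i^A\le(1+m\eta)\rho_i\qquad\text{for all }i\notin A.$$

There is nothing to prove if $A=\mathcal M$ or $\rho_i=1$, so assume that $\rho_i=Gf_i(\boldsymbol\rho)$. Put $A':=A\cup\{i\}$. By Proposition 1, $X_i^A$ is at most the activity of base station $i$ driven by $\boldsymbol X^{A'}$. Proposition 2(i) and Jensen's inequality give $u_i^A\le4f_i(\boldsymbol u^{A'})$.

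For $j\in\mathcal N_i$, the induction hypothesis gives

$$I_j(\boldsymbol u^{A'})\le(1+(m+1)\eta)I_j(\boldsymbol\rho)+ma_j^*.$$

By (2),

$$u_i^A\le4\big(1+(m+1)\eta+m\eta^2\big)\rho_i/G=(1+m\eta)\rho_i.$$

The case $A=\emptyset$ is the desired bound, and (S1) gives stability. □

*Proof of the upper bound in Theorem 1(ii).* Let $G:=40\kappa q$ and $\boldsymbol\rho:=\boldsymbol\rho(G)$. Let $\bar{\boldsymbol X}^A$ be the stationary slow network with $A$ forced, and define the bounded sequence

$$v_m:=\max_{i,\ |A|\le m}\|V_i(\bar{\boldsymbol X}^A(0))\|_q.$$

Fix $A$ with $|A|\le m$ and a set $D$ of at most $q$ base stations outside $A$. For $k\in D$, let $V_k^*:=\sup_{t>0}t^{-1}\int_{-t}^0V_k(\bar{\boldsymbol X}^{A\cup D})$.

If $\bar X_k^A(0)=1$, then $k$ is in a busy period at time zero for some finite starting time. If that period began at $-t$, the work that reached $k$ in $[-t,0]$ exceeds

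$$\int_{-t}^0\frac{dt'}{V_k(\bar{\boldsymbol X}^{A\cup D}(t'))}\ge\frac t{V_k^*},$$

by Proposition 1 and Jensen's inequality. The arrivals at the members of $D$ are independent of one another and of $\bar{\boldsymbol X}^{A\cup D}$. Thus Fact 2(ii) gives the first inequality in

$$\mathbb E\prod_{k\in D}\bar X_k^A(0)\le\mathbb E\prod_{k\in D}\min\{1,f_k(\boldsymbol\rho)V_k^*\}\le\prod_{k\in D}\gamma\rho_k,\tag{4}$$

where $\gamma:=1+2v_{m+q}/G$. The second inequality uses Hölder's inequality, Fact 2(iii), and the fact that either $\rho_k=1$ or $f_k(\boldsymbol\rho)=\rho_k/G$.

Now expand the $q$th power of $\sum_{k\notin A}a_{j,k}\bar X_k^A(0)$, apply (4), and sum over one index at a time, starting from the last. Repetitions of earlier indices contribute at most $qa_j^*$, and new indices contribute at most $\gamma I_j(\boldsymbol\rho)$. Including the forced base stations, we get

$$\|I_j(\bar{\boldsymbol X}^A(0))\|_q\le y_0:=\gamma I_j(\boldsymbol\rho)+(q+m)a_j^*.$$

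Since $\phi_j(y)\le(1+y/y_0)\phi_j(y_0)$, we have $\|\tau_j(\bar{\boldsymbol X}^A(0))\|_q\le2\phi_j(y_0)$, which also holds if $y_0=0$. Taking the maximum over the users of a cell costs a factor $n^{1/q}\le2$. By (2),

$$v_m\le4\big(\gamma+(q+m)(\kappa-1)\big)\le4\kappa(q+m)+\tfrac12v_{m+q}.$$

Iterating gives $v_1\le4\kappa(2+4q)\le G/2$. If $\rho_i<1$, the first inequality in (4) with $A=\emptyset$ and $D=\{i\}$ now gives $\mathbb E\bar X_i(0)\le2v_1\rho_i/G\le\rho_i$. Proposition 1(ii) and (S1) complete the proof. □

For the lower bounds we must show that quiet periods are too rare to carry much traffic. Fix a base station $i$, an exponent $q\ge2$, and a reference vector $\boldsymbol\rho$. Let $\boldsymbol Y$ be the fast network without the packets of $i$, and let $\bar{\boldsymbol Y}$ be its stationary version. The *speed-up* of user $j$ is

$$Z_j(t):=\tau_j(\boldsymbol\rho)/\tau_j(\bar{\boldsymbol Y}(t)).$$

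Let $z$ be the smallest number such that $\mathbb P(Z_j(0)>x)\le(z/x)^q$ for all users $j$ and all $x>0$. It is finite because each $Z_j$ is bounded.

**Proposition 3.** *With $C_0:=5\cdot10^5$, every nonempty $S\subset\mathcal M\setminus\{i\}$ satisfies*

$$\mathbb P\big(\bar Y_k(0)=0\text{ for all }k\in S\big)\le\Big(\frac{C_0q^3z}{\sum_{k\in S}f_k(\boldsymbol\rho)}\Big)^q.$$

The difficulty is that a lack of arrivals can itself cause large speed-ups. We separate the two effects in time by inspecting short, recent packets first.

*Proof.* *Step 1: groups of packets.* Consider only the types served by $S$. Let $\ell=\ell(\theta)$ be the work of type $\theta$ rounded down to an integer power of two. Put

$$m:=\int\ell\,d\Lambda\ge\tfrac12\sum_{k\in S}f_k(\boldsymbol\rho),$$

and let $\mu$ be the probability measure $\ell\Lambda/m$.

Give each packet an independent uniform label $\omega\in(0,1)$, and define its *rank* as $\mu(\ell>\ell(\theta))+\omega\,\mu(\ell=\ell(\theta))$. If $\theta$ has law $\mu$, the rank is uniform on $(0,1)$. For $s\ge1$, let $L_s$ be the smallest power of two with $\mu(\ell>L_s)<2^{-s}$. Almost surely, packets of rank above $2^{-s}$ have $\ell\le L_s$, and all others have $\ell\ge L_s$.

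Set $h_s:=4^s/m$, $T_s:=L_sh_s$, and $T_0:=0$. *Group* $s$ consists of the packets with rank in $(2^{-s},2^{1-s}]$ that arrive in $[-\ell h_s,0]$. The group sizes $N_s$ are independent Poisson variables with means $2^s$. Groups $1,\dots,s$ arrive within $[-T_s,0]$.

*Step 2: finished packets imply a speed-up.* For $w\ge1$, let

$$J_{\theta,w}:=[-\min\{\ell,L_w\}h_w,\,-T_{w-1}),$$

which may be empty. Let $E_{\theta,w}$ be the event $\int_{J_{\theta,w}}Z_j\ge2^{-w}\ell$. This event depends only on arrivals before $-T_{w-1}$, and adding a packet cannot increase its indicator.

For a packet in group $s$, the intervals $J_{\theta,1},\dots,J_{\theta,s}$ cover $[-\ell h_s,0)$. If $S$ is idle at time zero, the packet is finished for every sufficiently early starting time. By bounded convergence, the integral of $Z_j$ since its arrival is then at least $\ell$. Hence $E_{\theta,w}$ occurs for some $w\le s$.

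For any interval $J$, the inequality $\int_JZ_j\ge y$ implies $\int_J(Z_j-y/(2|J|))^+\ge y/2$. Since $\mathbb E(Z_j-x)^+\le z^qx^{1-q}$, its probability is at most $(2z|J|/y)^q$. Therefore

$$\mathbb P(E_{\theta,w})\le(2\cdot8^wz/m)^q\min\{1,L_w/\ell\}^q.\tag{5}$$

*Step 3: averaging over packets.* Define

$$y_s:=\min\{1,(4N_s2^{-s}-1)^+\},\qquad W_s:=\prod_{s'<s}(1-y_{s'}).$$

We have $y_s=1$ if $N_s\ge2^{s-1}$, so Fact 2(iv) gives $\mathbb EW_w\le2e^{-2^w/8}$. Consequently $\sum_{s\ge w}W_sy_s=W_w$ almost surely, where $W_1=1$. Since $y_s>0$ requires $N_s>2^s/4$, Step 2 yields

$$1\{S\text{ idle}\}\le\sum_{s\ge1}\frac4{2^s}W_sy_s\sum_{\text{packets in group }s}\ \sum_{w\le s}1\{E_{\theta,w}\}.$$

Adding a packet to group $s$ leaves $W_s$ unchanged and raises $y_s$ by at most $4\cdot2^{-s}$. By Fact 2(i),

$$\mathbb P(S\text{ idle})\le4\sum_{w\ge1}\sum_{s\ge w}\mathbb E\big[W_s(y_s+4\cdot2^{-s})\Delta_{s,w}\big],\tag{6}$$

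where $\Delta_{s,w}$ is the average of $1\{E_{\theta,w}\}$ over the type distribution of group $s$.

For $s>w$, this distribution is a mixture of the laws $\mu(\cdot\mid\ell=L)$ with $L\ge L_w$. Let $\Delta_w^*$ be $\Delta_{w,w}$ plus the sum of the averages of $1\{E_{\theta,w}\}$ under all these laws. Then $\Delta_{s,w}\le\Delta_w^*$ for every $s\ge w$. Summing (5) over powers of two gives $\mathbb E\Delta_w^*\le3(2\cdot8^wz/m)^q$.

We also have $\sum_{s\ge w}W_s(y_s+4\cdot2^{-s})\le5W_w$. The variables $W_w$ and $\Delta_w^*$ are independent, because they depend on arrivals on opposite sides of $-T_{w-1}$. So (6) gives

$$\mathbb P(S\text{ idle})\le120\Big(\frac{2z}m\Big)^q\sum_{w\ge1}(2^w)^{3q}e^{-2^w/8}\le360\Big(\frac{2(18q)^3z}m\Big)^q.$$

Here we used $x^{3q}e^{-x/16}\le(18q)^{3q}$ and $\sum_we^{-2^w/16}<3$. The claim follows from $360^{1/q}<19$ and the lower bound on $m$. □

Conversely, a large speed-up requires many idle interferers. This gives a bound on $z$ in terms of itself.

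**Proposition 4.** *If $G\ge32C_0\kappa q^3$ and $\boldsymbol\rho=\boldsymbol\rho(1/G)$, then $z\le48\kappa q$.*

*Proof.* Fix $j$ and $x\ge2\kappa$ with $\mathbb P(Z_j(0)>x)>0$, and write $\bar I:=I_j(\boldsymbol\rho)$. Then

$$\phi_j(\bar I)>x\phi_j(0)\ge(x/\kappa)\phi_j(a_j^*)\ge\phi_j(xa_j^*/\kappa).$$

Hence $y:=\kappa\bar I/x$ satisfies $a_j^*<y\le\bar I/2$. In the same way, $Z_j(0)>x$ implies $I_j(\bar{\boldsymbol Y}(0))<\bar I/x\le y$.

Form a random set $S$ by including each $k\ne i$ independently with probability $a_{j,k}/(2y)$. If $I_j(\bar{\boldsymbol Y}(0))\le y$, then $S$ contains an active base station with probability at most $1/2$. Thus $\mathbb P(Z_j(0)>x)\le2\,\mathbb P(S\text{ idle})$.

The sum $R:=\sum_{k\in S}\rho_k$ has mean

$$\bar R\ge\frac{\bar I-a_j^*}{2y}\ge\frac x{4\kappa}.$$

By Fact 2(iv), $\mathbb P(R<\bar R/2)\le e^{-\bar R/8}\le(3q/\bar R)^q$. If $R\ge\bar R/2$, we apply Proposition 3 with $f_k(\boldsymbol\rho)\ge G\rho_k$. Altogether,

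$$\mathbb P(Z_j(0)>x)\le2\Big(\frac{3q}{\bar R}\Big)^q+2\Big(\frac{2C_0q^3z}{G\bar R}\Big)^q.$$

It follows that $x\,\mathbb P(Z_j(0)>x)^{1/q}\le24\kappa q+z/2$. This inequality is trivial for all other $x>0$. Taking the supremum over $j$ and $x$ gives $z\le24\kappa q+z/2$. □

*Proof of the lower bounds in Theorem 1.* Let $C:=256C_0$. Take $q=2$ and $G=C\kappa$ in case (i), and $G=C\kappa q^3$ in case (ii). Put $\boldsymbol\rho:=\boldsymbol\rho(1/G)$ and $F:=f_i(\boldsymbol\rho)\ge G\rho_i$. By Proposition 1, $\boldsymbol Y\le\boldsymbol X$.

(i) We may assume $u_i<1$. By (S1) and Proposition 1(iii), base station $i$ driven by $\boldsymbol Y$ has a tight backlog and load at most $u_i$. Proposition 4 gives $\mathbb EZ_j\le2z\le192\kappa$. Proposition 2(ii) then gives $u_i\ge F/(768\kappa)\ge\rho_i$.

(ii) Since $n\le2^q$, we have $\mathbb P(\max_{j\in\mathcal N_i}Z_j>x)\le(2z/x)^q$. Hence

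$$\mathbb E\max_{j\in\mathcal N_i}Z_j\le4z\le\zeta:=192\kappa q.$$

Suppose first that $F>\zeta$. Base station $i$ removes work at speed at most $\max_{j\in\mathcal N_i}\tau_j(\boldsymbol\rho)/\tau_j(\boldsymbol Y(t))$. The time average of this bound converges in probability to a value of at most $\zeta$. Work arrives faster, so $u_i=1$.

Now suppose that $F\le\zeta$, and put $t_\theta:=b\tau_j(\boldsymbol\rho)/(2\zeta)$. Call a type $\theta$ of base station $i$ *good* at time $t\ge t_\theta$ if $\int_{t-t_\theta}^t1/\tau_j(\boldsymbol Y)<b$. By Markov's inequality, each type is good with probability at least $1/2-o(1)$ as $t\to\infty$.

A packet of a good type that arrives in $[t-t_\theta,t]$ is unfinished at time $t$ under every scheduler. Given $\boldsymbol Y$, the number of such packets is Poisson with some mean $H\le F/(2\zeta)\le1/2$. Fatou's lemma gives $\liminf_t\mathbb EH\ge F/(4\zeta)$. Since $1-e^{-H}\ge2H/3$, we obtain $u_i\ge F/(6\zeta)\ge\rho_i$.

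In both cases, the claim about instability follows from (S2). □

In words, two fixed point computations enclose all true loads. We now return to the power allocation of [1].

**Corollary 1.** *Let all gains be positive.*

*(i) If the solution in Fact 1 has $c^\star<1$, then $\boldsymbol p^\star$ makes the network stable under every scheduler.*

*(ii) Suppose that a power vector $\boldsymbol p\le p_{\max}\mathbf 1$ with slowdown $\kappa$ makes the FIFO network stable for the demands $\boldsymbol d$, with true load $\boldsymbol u$. Then the solution in Fact 1 for the demands $\boldsymbol d/(C\kappa)$ has $c^\star\le\|\boldsymbol u\|_\infty<1$, so it stabilizes these demands. For any other scheduler, the same holds with $C\kappa q^3$ in place of $C\kappa$, where $q$ is as in Theorem 1(ii).*

*Proof.* (i) By concavity, $c^\star=f_i(c^\star\mathbf 1)\ge c^\star f_i(\mathbf 1)+(1-c^\star)f_i(\mathbf 0)$, so $f_i(\mathbf 1)<1$. The work at base station $i$, with reference vector $\mathbf 1$, is dominated by that of an M/G/1 queue with traffic intensity $f_i(\mathbf 1)$.

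(ii) By Theorem 1 and (S2), the truncated model load for $\boldsymbol p$ and the reduced demands is at most $\boldsymbol u<\mathbf 1$. It therefore solves (1) and is feasible for the problem in Fact 1. □

## 4. EXAMPLES

The following networks show that neither order in $\kappa$ in Theorem 1(i) can be improved. They also show that model loads below one do not imply stability in general, so the equal loads in Corollary 1(i) matter.

**Proposition 5.** *There are FIFO networks with one user per cell such that:*

*(i) for any prescribed $\kappa>1$ and $0<G\le(\kappa-1)/5$, we have $\|\boldsymbol u\|_\infty\le1/3$ and $\|\boldsymbol\rho(1/G)\|_\infty=1$;*

*(ii) for any prescribed $G\ge1$ and $\kappa>9G^2$, we have $u_1>\rho_1(G)$;*

*(iii) $\|\boldsymbol\rho(1)\|_\infty<1$, but the network is unstable.*

*Proof.* Take $KB=\ln2$, unit noise, and unit received signal power. All users then have $\phi(y)=1/\ln(1+1/(1+y))$, which lies in $[1+y,\frac32+y]$. Choose $a$ with $\phi(a)=\kappa\phi(0)$.

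(i) Take $M\ge\max\{2,5G\}$ cells with demands $d=1/(5\phi(0))$. User $k\ge2$ receives interference only from base station $k-1$, with strength $a$, and user 1 receives none. Concavity gives $\phi(xa)\ge(1+(\kappa-1)x)\phi(0)$ on $[0,1]$. So $\boldsymbol\rho=\boldsymbol\rho(1/G)$ satisfies

$$\rho_k\ge\min\{1,\rho_{k-1}+1/(5G)\},\qquad\rho_0:=0,$$

and thus $\rho_M=1$.

In the queueing network, $u_1=1/5$. If $u_{k-1}\le1/3$, then user $k$ has a mean stationary rate $\bar r\ge2/(3\phi(0))$. Give its packets a constant size $b$. As $b\to\infty$, with probability tending to one, no packet arrives in $[-\sqrt b,0]$, and the average rate over $[-t,0]$ exceeds $0.95\,\bar r$ for all $t\ge\sqrt b$. Fact 2(ii) then gives $u_k\le d/(0.95\,\bar r)+o(1)<1/3$. Choose the packet sizes one cell after another.

(ii) Take two cells that interfere with each other with strength $a$. Here $a\ge\kappa>9G^2$. Let $d_1=1/(4G^2a)$ and $d_2=2/a$. For $\boldsymbol\rho=\boldsymbol\rho(G)$ we have $a\rho_2\le3G+2Ga\rho_1$, so

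$$\rho_1\le Gd_1(\tfrac32+a\rho_2)\le\tfrac92G^2d_1+\tfrac12\rho_1.$$

Hence $\rho_1\le9G^2d_1<ad_1$.

Let the packets of users 1 and 2 have sizes $b$ and 1, respectively. Base station 1 is stable because $d_1\phi(a)<1$. While it serves a packet, base station 2 is a queue with traffic intensity $d_2\phi(a)>2$. The expected idle time of base station 2 during this service is therefore at most a constant $c$ independent of $b$. So the service lasts at least $(b-c)\phi(a)$ on average, and $u_1\ge d_1\phi(a)(1-c/b)>ad_1$ for large $b$.

(iii) Take the network in (ii) with $G=1$. Its model loads are below one, and $u_1>\rho_1$. Add a third cell that causes no interference and whose user is disturbed only by base station 1, with strength $\varepsilon$. Put $r:=1/\phi$. The long-run rate available to this user is $(1-u_1)r(0)+u_1r(\varepsilon)$, whereas the model assigns it $r(\rho_1\varepsilon)$. Since $r'(0)<0$, the former is smaller for small $\varepsilon$. Choose $d_3$ strictly between the two. □

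## 5. SUMMARY AND CONCLUSIONS

For Poisson traffic, the load coupled model determines the loads and the stability region of the queueing network up to a rescaling of the demands that is independent of the number of cells. Under FIFO, the model can overestimate loads by a demand factor of order $\kappa$ and underestimate them by one of order $\sqrt\kappa$, and by no more. The min-max power allocation of [1] needs no safety factor for stability, and it is within a factor $O(\kappa)$ of every admissible allocation with slowdown $\kappa$ under FIFO. We have not optimized the constant $C$, and we do not know whether processor sharing requires the logarithmic factors in Theorem 1(ii).
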